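# Optimal Super-Level Set Estimation using Misspecified Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to find the region where a noisy black-box function exceeds a threshold when the Gaussian process used to model it is wrong. Exploration by posterior variance does not solve this problem, since it can amplify a model error $\varepsilon$ by the square root of the model's dimension on almost all of the domain. We propose a rule, which can be added to any acquisition function, that repeats queries where the posterior disagrees with model-free averages. The prior, the posterior update and the classification rule are unchanged. For every kernel and every tolerance $\Delta$ a fixed factor above $\varepsilon$, the volume misclassified by $\Delta$ or more is $\tilde O\big(\frac{\gamma}{n}\frac{\varepsilon^2}{\Delta^2}(1+\frac{v^2}{\Delta^2})\big)$ once the budget $n$ passes an explicit bound. Here $\gamma$ is the information gain and $v$ is the noise level. We prove that this rate is minimax optimal up to logarithms. On continuous domains, a variant that diverts a vanishing fraction of the queries recovers the super-level sets of every continuous function, with any universal kernel.

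## 1 Introduction

Safety analysis, sensor design and environmental monitoring often call for the set of inputs on which an expensive function $f$ exceeds a threshold $t$. A common approach is to fit a Gaussian process (GP) to noisy evaluations and report

$$I=\{x\in\Omega \mid P_{GP}(f(x)>t)>\delta\}. \tag{1}$$

The prior is chosen for convenience, so one would like this set to be accurate even when the prior is wrong. Zanette, Zhang and Kochenderfer [1] proposed to obtain such robustness from the sampling rule alone. Their RMILE algorithm includes a variance term in its acquisition function. On a finite grid with a positive definite kernel, this makes it sample every point infinitely often. That guarantee does not cover finite budgets or continuous domains.

We show that their goal can be reached in both settings, at the optimal rate, if the sampling rule also responds to residuals. Suppose that $f$ is within $\varepsilon$ of a function the model can represent, and count a point as an error if it is misclassified although $|f(x)-t|\ge\Delta$. For kernels of rank $d$ and budgets large enough that $\varepsilon$ dominates the statistical error, the best worst-case error volume is as follows, up to logarithms.

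| Tolerance | Error volume |
|---|---|
| $\Delta\le\varepsilon$ | constant |
| $(1+\eta)\varepsilon\le\Delta\ll\varepsilon\sqrt d$, with $\eta>0$ fixed | $\dfrac dn\cdot\dfrac{\varepsilon^2}{\Delta^2}\cdot\Big(1+\dfrac{v^2}{\Delta^2}\Big)$ |
| $\Delta\gg\varepsilon\sqrt d$ | zero with high probability |

The first row is immediate, since $f$ may be an arbitrary pattern of values $\pm\varepsilon$, and the last is known [6,9]. The middle row is our main result. Its upper bound holds for every kernel, with the information gain in place of $d$, and is attained by the ordinary set (1).

*Related work.* The Straddle heuristic [2] was followed by several algorithms with guarantees for a correctly specified model [3,4,5]. Mason et al. [6] allow misspecification. They classify correctly outside a band of width about $\varepsilon$ times the square root of an effective dimension. The same amplification appears in GP optimization [7]. For guarantees that hold at every point, it cannot be removed in general with polynomially many queries [8,9]. Maran and Szepesvári [10] reduce it under structural assumptions on the kernel by bounding Lebesgue constants. These constants also decide whether kriging on a fixed design converges for all continuous functions [11].

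The closest result to ours is due to Amortila, Cao and Krishnamurthy [12]. Given independent data and a finite class $\mathcal G$, their min-max estimator errs by more than $\Delta$ on a set of probability $O(\log|\mathcal G|/(n\Delta^2))$, provided $\Delta$ exceeds a constant multiple of $\varepsilon$. By designing the queries, we gain a further factor $\varepsilon^2/\Delta^2$, show that it is optimal, and keep the GP posterior as the estimator. Active $\ell_p$ regression [13] studies related trade-offs without observation noise.

Several of our tools are borrowed. Adding weight where the residual is largest goes back to Lawson [14] and to greedy kernel approximation [15]. The analysis uses an identity for ridge regression [16], a self-normalized martingale argument in the style of [17], and the PAC-Bayes approach to margins [18]. The lower bounds build on the nearly orthogonal features of [8,9].

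Section 2 fixes the setting. Section 3 gives the algorithm and its finite-sample guarantee. Section 4 gives the lower bounds, and Section 5 treats uniform convergence on continuous domains. All proofs are collected in Appendix A.

## 2 Preliminaries

The domain $\Omega$ is a compact metric space, possibly finite, with a Borel probability measure $\operatorname{vol}$. The function $f$ is fixed, bounded and measurable. Query $i$ returns $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent $\mathcal N(0,v^2)$ variables and $v>0$. A *sampling rule* is any way of choosing $x_i$ from the past and from independent randomness. We never assume that $f$ is drawn from the prior.

### 2.1 Gaussian processes

The model has mean zero, a continuous kernel $k$ with $k(x,x)\le1$, and a noise level $s>0$ that may differ from $v$. After $j$ queries, its posterior mean, kernel and standard deviation are $\mu_j$, $k_j$ and $\sigma_j$. We write $\bar\sigma_j=\max_x\sigma_j(x)$.

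Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$, and put

$$\|g\|_j^2=\|g\|^2+s^{-2}\sum_{i\le j}g(x_i)^2 .$$

We use two standard facts. First, $\mu_j$ minimizes $s^2\|h\|^2+\sum_{i\le j}(y_i-h(x_i))^2$ over $\mathcal H$. Second, $k_j$ is the reproducing kernel of $(\mathcal H,\|\cdot\|_j)$, so that $|g(x)|\le\sigma_j(x)\|g\|_j$.

Set $a_i=(1+\sigma_{i-1}^2(x_i)/s^2)^{-1}$. The *information gain* [19] is

$$\gamma_n=\max_{x_1,\dots,x_n}\ \frac12\sum_{i\le n}\ln\frac1{a_i}.$$

### 2.2 Framework for super-level set estimation

For $\delta\ge1/2$, the set (1) after $j$ queries is $I_j=\{\mu_j-\beta\sigma_j>t\}$, where $\beta=\Phi^{-1}(\delta)\ge0$. The error of a set $I$ at tolerance $\Delta$ is

$$\operatorname{err}_\Delta(I)=\operatorname{vol}\{x\in I: f(x)\le t-\Delta\}+\operatorname{vol}\{x\notin I: f(x)\ge t+\Delta\}.$$

The class $\mathcal F(\varepsilon,B)$ consists of the functions $f$ with $\|f-h\|_\infty\le\varepsilon$ for some $h\in\mathcal H$ of norm at most $B$. Here $\|\cdot\|_\infty$ is the supremum over all of $\Omega$.

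### 2.3 Notation

Given a budget $n$ and a failure probability $\alpha\in(0,1)$, let $L=\ln(2n/\alpha)$ and $\gamma=\max\{1,\gamma_n\}$. Define

$$\mathcal A=\min_{h\in\mathcal H}\Big(\|f-h\|_\infty^2+\frac{s^2\|h\|^2}{n}\Big)^{1/2},\qquad \mathcal S=2v\sqrt{\frac{\gamma+2\ln(1/\alpha)}{n}},\qquad \mathcal E=\mathcal A+\mathcal S .$$

These are the approximation error, the statistical error and their sum. By weak lower semicontinuity, the minimum is attained at some $h^*$. The *residual* at query $i$ is $r_i=f(x_i)-\mu_{i-1}(x_i)$.

## 3 Super-level set estimation under misspecification

We first examine what variance-driven exploration achieves, and then describe the algorithm.

### 3.1 Limits of the variance term

Sampling by variance makes the posterior confident, by a standard argument.

**Lemma 1.** *If $r\ge1$ of the first $j$ queries maximize the current posterior variance, then $\bar\sigma_j^2\le s^2(e^{2\gamma_r/r}-1)$. Moreover, $\gamma_r/r\to0$.*

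It need not make the posterior correct. RMILE maximizes $\max\{U_j(x),\,c\,\sigma_j(x)\}$ for some $c>0$. Here $U_j(x)$ is the expected volume of (1) after querying $x$, minus its current volume at a slightly lowered threshold.

**Lemma 2.** *Let $d>16$ and $\Omega=\{e_1,\dots,e_d,x^*\}\subset\mathbb R^d$, where $x^*=(e_1+\dots+e_d)/(2\sqrt d)$. Use the linear kernel. Let $f(e_i)=\varepsilon$, $f(x^*)=0$ and $t=\varepsilon\sqrt d/4$. Under RMILE, almost surely $x^*\in I_j$ for all large $j$.*

In this example $f$ is within $\varepsilon$ of the prior mean and its super-level set is empty. Yet $x^*$ may carry almost all the volume. The kernel is singular on this grid, so there is no conflict with [1].

### 3.2 Residual repair

The next lemma says that no sampling rule can keep finding large residuals.

**Lemma 3.** *For every sampling rule, both of the following hold with probability at least $1-\alpha$.*

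*(a) For all $j\le n$,*

$$s^2\|\mu_j-h^*\|_j^2+\sum_{i\le j}a_ir_i^2\le n\mathcal E^2 .$$

*(b) $\big(\frac1n\sum_{j=0}^{n-1}\|\mu_j-f\|_\infty^2\big)^{1/2}\ge\mathcal A/2-\mathcal S$.*

By (a), a rule that queries known large residuals will soon run out of them. By (b), even a rule that knows $f$ cannot keep the uniform error far below $\mathcal A$ on average, when $\mathcal A$ dominates the noise. To locate large residuals, we measure $f$ directly at random *anchors*, a few precisely and many coarsely.

> **Algorithm 1: Residual repair**
>
> **Input:** any acquisition function, budget $n$, integer $m$, repair level $\theta\ge0$, noise level $v$, failure probability $\alpha$.
>
> 1. *Explore.* Make $m$ queries, each at a maximizer of the current posterior variance.
> 2. *Anchor.* Let $M=\lfloor m/(2+\ln m)\rfloor$. Draw $z_1,\dots,z_M$ independently from $\operatorname{vol}$. Query $z_l$ exactly $\lceil M/l\rceil$ times, and let $\bar y_l$ be the average of these observations. Put $w_l=v\sqrt{2Ll/M}$. This phase ends at a time $j_0\le2m$.
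> 3. *Run.* For $j_0\le j\le n$, define the discrepancy
> $$D_j=\max_{l\le M}\big(|\mu_j(z_l)-\bar y_l|-w_l\big)_+ .$$
> For $j<n$, if $D_j>\theta$, make the next query at an anchor attaining the maximum (a *repair*). Otherwise let the acquisition function choose it.
>
> **Output:** $I_J$, where $J$ is the last time with $D_j\le\theta$, or a minimizer of $D_j$ if there is no such time.

Every observation enters the GP in the usual way. The only extra work in step 3 is to evaluate $\mu_j$ at the anchors. The algorithm is given neither $\varepsilon$ nor $B$.

### 3.3 Finite-sample guarantee

Agreement at the anchors extends to most of the domain, at a price set by the distance from $\mu_m$ in the posterior norm.

**Lemma 4.** *Condition on the first $m$ observations and let $\varsigma\ge\bar\sigma_m$ be positive. Fix $1\le q\le n$, $b\ge0$ and $u>0$, and draw $z_1,\dots,z_q$ independently from $\operatorname{vol}$. With probability at least $1-\alpha'$, every $g\in\mathcal H$ with $\max_l|g(z_l)-f(z_l)|\le b$ satisfies*

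$$\operatorname{vol}\{|g-f|>b+2u\}\le\frac4q\Big(\frac12+\frac{L\varsigma^2\|g-\mu_m\|_m^2}{u^2}+\ln\frac1{\alpha'}\Big).$$

Lemma 3 bounds this distance and the number of repairs at the same time. This gives the main theorem.

**Theorem 1.** *Let $\max\{4,2\gamma\}\le m\le n/4$, and put $\kappa^2=(1+4\gamma/m)/(1-2m/n)\le6$. For every kernel, every acquisition function, every $f$ and every $\omega>0$, Algorithm 1 satisfies the following with probability at least $1-3\alpha$.*

*(a) $D_J\le\max\{\theta,\kappa\mathcal E\}$. If $\theta>0$, there are at most $3n\mathcal E^2/\theta^2$ repairs.*

*(b) For an absolute constant $C$ and all $j_0\le j\le n$,*

$$\operatorname{vol}\{|\mu_j-f|\ge D_j+\omega\}\le CL^3\,\frac{\gamma n}{m^2}\cdot\frac{\mathcal E^2}{\omega^2}\cdot\Big(1+\frac{v^2}{\omega^2}\Big). \tag{2}$$

In particular, every posterior mean shown to the acquisition function is accurate to $\theta+\omega$ outside a set whose volume is bounded by (2).

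**Corollary 1.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $f\in\mathcal F(\varepsilon,B)$, $\Delta\ge(1+\eta)\max\{\varepsilon,\theta\}$ and $m=\lceil\eta n/20\rceil$. Suppose that*

$$n\ge C_\eta\Big(\gamma+\frac{s^2B^2+(v^2+\beta^2s^2)(\gamma+L)}{\varepsilon^2}\Big). \tag{3}$$

*Then, with probability at least $1-3\alpha$, for all thresholds $t$ at once,*

$$\operatorname{err}_\Delta(I_J)\le C_\eta L^3\,\frac\gamma n\cdot\frac{\varepsilon^2}{\Delta^2}\cdot\Big(1+\frac{v^2}{\Delta^2}\Big). \tag{4}$$

Condition (3) says that the statistical error has fallen below the model error.

### 3.4 Connection to least squares and classification

The rate (4) is the product of two familiar bounds. Least squares on random points has mean squared error of order $\varepsilon^2$, so Chebyshev's inequality gives an error volume of order $\varepsilon^2/\Delta^2$. Alternatively, the budget pays for about $n/(1+v^2/\Delta^2)$ values of accuracy $\Delta$. Fitting these with a model of dimension $\gamma$ gives an error volume of about $\frac\gamma n(1+v^2/\Delta^2)$.

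The repaired posterior is a least squares solution that also fits the anchors. The first property confines it to a small ball. This lowers its complexity as a margin classifier from $\gamma$ to $\gamma\varepsilon^2/\Delta^2$, and so the two gains multiply.

## 4 Lower bounds on finite grids

Call a sampling rule *blind* if its locations do not depend on $f$ or on the observed values. Maximum-variance, space-filling and random designs are all blind.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le\Delta$, $t=\Delta$ and $\mathcal F=\mathcal F(\varepsilon,\varepsilon\sqrt d)$.*

*(a) Suppose that $n\ge d(1+v^2/\Delta^2)$ and $\Delta\le\varepsilon\sqrt d/(12\ln(17n))$. There is a finite grid with uniform volume and a kernel of rank at most $d$ such that every sampling rule with $n$ queries and every estimator $\hat I$ satisfy*

$$\sup_{f\in\mathcal F}\mathbb E\operatorname{err}_\Delta(\hat I)\ge\frac{c}{\ln(17n)}\cdot\frac dn\cdot\frac{\varepsilon^2}{\Delta^2}\cdot\Big(1+\frac{v^2}{\Delta^2}\Big).$$

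*(b) Suppose that $\Delta\le\varepsilon\sqrt d/(12\ln(4d))$. There is a grid of $4d$ points with uniform volume and a kernel of rank at most $d$ such that, for every blind rule and every $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\operatorname{err}_\Delta(I_n)\ge\frac{c}{\ln(4d)}\cdot\frac{\varepsilon^2}{\Delta^2}.$$

A kernel of rank $d$ has $\gamma_n\le\frac d2\ln(1+n/s^2)$. Taking $\alpha=1/n$ in Corollary 1 therefore matches (a) up to logarithms. In this worst-case sense, nothing is lost by keeping the GP posterior as the estimator.

The bound in (b) does not decrease with $n$. If the posterior is kept, the sampling rule must use the observed values.

## 5 Asymptotic behavior on continuous domains

For continuous $f$, the exceptional set in (2) can be removed in the limit. The following version needs no budget, repair level or noise level.

> **Algorithm 2: Residual repair without termination**
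>
> Maintain a continuous function $\hat f_j$, initially zero. Let $c_j$ be the number of repairs among the first $j$ queries, and put
> $$D_j=\|\mu_j-\hat f_j\|_\infty,\qquad\theta_j=\frac{c_j}{1+j-c_j}.$$
>
> - If $D_j>\theta_j$, query a maximizer of $|\mu_j-\hat f_j|$ (a *repair*). Otherwise take a *regular* step.
> - Regular steps follow the acquisition function, except on a fixed schedule that reserves $\Theta(r/\ln r)$ of the first $r$ of them. Reserved steps alternate between maximum-variance queries and anchor queries.
> - Anchor queries proceed in rounds. Round $p$ queries each point $z$ of a finite $1/p$-net $Z_p$ exactly $p^2|Z_p|$ times, with average $\bar y_z$. When the round ends, $\hat f$ becomes $\sum_z\bar y_z\chi_z$. Here $(\chi_z)$ is a continuous partition of unity, with $\chi_z$ supported within $2/p$ of $z$.

A kernel is *universal* if $\mathcal H$ is dense in $C(\Omega)$.

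**Theorem 3.** *Let $k$ be universal. For every acquisition function and every continuous $f$, Algorithm 2 almost surely satisfies the following.*

*(a) The fraction of queries chosen by the acquisition function tends to one.*

*(b) $\bar\sigma_j\to0$, and $\|\mu_j-f\|_\infty\to0$ along the times $j$ that are followed by a regular step.*

*(c) If $\gamma_n=O(n^\rho)$ for some $\rho<1/2$, then $\|\mu_j-f\|_\infty\to0$ along all times.*

*Consequently, for every $t$ and every $\Delta>0$, eventually along these times*

$$\{f\ge t+\Delta\}\subseteq I_j\subseteq\{f>t-\Delta\}.$$

Universality is necessary for (b), because $\mu_j\in\mathcal H$. On a cube, part (c) covers the squared exponential kernel used in [1] and Matérn kernels whose smoothness exceeds half the input dimension [19,20]. The length scale and the noise level of the model may both be wrong.

## 6 Conclusions

We have shown that a misspecified GP can be corrected through the choice of queries alone. With residual repair, the standard estimate of the super-level set attains the minimax error volume up to logarithms, for tolerances down to any fixed factor above the model error. With a universal kernel it is consistent for all continuous functions.

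The results are theoretical, and we have not optimized the constants or the logarithms. Algorithm 1 needs the noise level, gives no guarantee during its first two phases, and may report a posterior from before the last query. The lower bounds concern worst-case kernels, so particular kernels may admit faster rates.

## Appendix A: Technical Proofs

### Proof of Lemma 1

Let $x_i$ be one of the $r$ maximum-variance queries. Variances decrease as data are added. Hence $\bar\sigma_j^2\le\sigma_{i-1}^2(x_i)$, which is at most the variance at $x_i$ given only the earlier ones among these $r$ queries. Applying the definition of $\gamma_r$ to these queries gives $r\ln(1+\bar\sigma_j^2/s^2)\le2\gamma_r$.

For the second claim, fix $\eta>0$. Split $\Omega$ into finitely many cells on which $\|k(x,\cdot)-k(x',\cdot)\|\le\eta$. After $T\ge1$ queries in a cell, predicting by their average shows that the posterior variance in that cell is at most $\eta^2+s^2/T$. Thus $2\gamma_r\le r\eta^2/s^2+O_\eta(\ln r)$, and $\eta$ is arbitrary. ∎

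### Proof of Lemma 2

The proof of [1, Lemma 5] gives a constant $c'>0$ such that $U_j(x)\le\Phi(-c'/\sigma_j(x))$ whenever $\sigma_j(x)$ is small enough. It bounds the contribution of each point separately, so it applies to any volume measure and to singular kernels. Hence there is $\sigma_*>0$ such that the acquisition value equals $c\,\sigma_j(x)$ whenever $\sigma_j(x)\le\sigma_*$.

Every point $x'$ has acquisition value at least $c\,\sigma_j(x')$. A selected point with $\sigma_j(x)\le\sigma_*$ therefore maximizes the variance. On a finite grid, only finitely many selected points have $\sigma_j(x)>\sigma_*$. So all but finitely many queries maximize the variance.

Write the model as $x\mapsto\langle w,x\rangle$. The posterior precision of $w$ is $P=\Lambda+\lambda x^*x^{*\top}$, with $\Lambda$ positive diagonal and $\lambda\ge0$. If $\Lambda_{ii}$ is the smallest diagonal entry, then

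$$\frac1{\sigma_j^2(x^*)}=\lambda+\frac1{x^{*\top}\Lambda^{-1}x^*}\ge\lambda+4\Lambda_{ii}>P_{ii}\ge\frac1{\sigma_j^2(e_i)}.$$

So $x^*$ never maximizes the variance, and it is queried finitely often.

Each $e_i$ is queried infinitely often. Otherwise its variance would stay above $1/\sup_jP_{ii}>0$, while the variance at the selected points tends to zero. The normal equations and the law of large numbers now give $\mu_j(e_i)\to\varepsilon$ and $\bar\sigma_j\to0$. By linearity, $\mu_j(x^*)\to\varepsilon\sqrt d/2=2t$. ∎

### Proof of Lemma 3

**An identity.** For arbitrary data, let $Q_j(h)=s^2\|h\|^2+\sum_{i\le j}(y_i-h(x_i))^2$. Then $Q_j(h)=\min Q_j+s^2\|h-\mu_j\|_j^2$. Evaluation at $x_i$ has norm $\sigma_{i-1}(x_i)$ with respect to $\|\cdot\|_{i-1}$. A one-dimensional minimization therefore gives

$$\min Q_i-\min Q_{i-1}=a_i(y_i-\mu_{i-1}(x_i))^2 .$$

It follows that, for every $h\in\mathcal H$,

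$$s^2\|\mu_i-h\|_i^2-s^2\|\mu_{i-1}-h\|_{i-1}^2=(y_i-h(x_i))^2-a_i(y_i-\mu_{i-1}(x_i))^2 . \tag{5}$$

Along the realized locations, write $\mu_j=\phi_j+\nu_j$. Here $\phi_j$ is the posterior mean for the data $f(x_i)$, and $\nu_j$ is the posterior mean for the data $\xi_i$.

**The signal.** Summing (5) for the data $f(x_i)$ gives

$$s^2\|\phi_j-h\|_j^2+\sum_{i\le j}a_i(f-\phi_{i-1})(x_i)^2=s^2\|h\|^2+\sum_{i\le j}(f-h)(x_i)^2 . \tag{6}$$

For $h=h^*$, the right side is at most $n\mathcal A^2$.

**The noise.** Let $p_i=\nu_{i-1}(x_i)$ and $W_j=s^2\|\nu_j\|_j^2$. By (5) with $h=0$,

$$W_i-W_{i-1}=(1-a_i)\xi_i^2+2a_ip_i\xi_i-a_ip_i^2 .$$

Given the past and $x_i$, a Gaussian integral yields

$$\mathbb E\exp\frac{(1-a_i)\xi_i^2+2a_ip_i\xi_i}{4v^2}=\Big(\frac{1+a_i}2\Big)^{-1/2}\exp\frac{a_i^2p_i^2}{4v^2(1+a_i)}\le a_i^{-1/4}\exp\frac{a_ip_i^2}{8v^2}.$$

Therefore

$$\exp\Big(\frac{W_j+\frac12\sum_{i\le j}a_ip_i^2}{4v^2}\Big)\prod_{i\le j}a_i^{1/4}$$

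is a nonnegative supermartingale starting at one. The product is at least $e^{-\gamma/2}$. By Ville's inequality, with probability at least $1-\alpha$,

$$W_j+\sum_{i\le j}a_ip_i^2\le4v^2\big(\gamma+2\ln(1/\alpha)\big)=n\mathcal S^2\quad\text{for all }j\le n. \tag{7}$$

Part (a) follows from (6), (7) and the triangle inequality in $(\mathcal H,\|\cdot\|_j)\oplus\mathbb R^j$.

**Part (b).** Let $\bar e$ denote its left side, and choose $j<n$ with $\|\mu_j-f\|_\infty\le\bar e$. Equation (6) holds pathwise, so we may take $h=\phi_j$. Together with (7), this gives

$$s\|\phi_j\|\le\Big(\sum_{i\le j}a_i(r_i+p_i)^2\Big)^{1/2}\le\sqrt n\,(\bar e+\mathcal S).$$

Also $s\|\nu_j\|\le\sqrt n\,\mathcal S$ by (7). Hence $\mathcal A\le\|\mu_j-f\|_\infty+s\|\mu_j\|/\sqrt n\le2\bar e+2\mathcal S$. ∎

### Proof of Lemma 4

Let $(\psi_i)$ be an orthonormal basis of $(\mathcal H,\|\cdot\|_m)$. Then $\sum_i\psi_i(x)^2=\sigma_m^2(x)\le\varsigma^2$. For a real sequence $c$, let $G_c(x)$ be the upper limit of the partial sums of $\sum_ic_i\psi_i(x)$. This is jointly measurable in $(c,x)$.

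For $g\in\mathcal H$, let $P_g$ be the law under which the $c_i$ are independent and normal, with means $\langle g,\psi_i\rangle_m$ and variance $u^2/(2L\varsigma^2)$. Then $G_c(x)$ is normal with mean $g(x)$ and variance at most $u^2/(2L)$. Thus

$$P_g\big(|G_c(x)-g(x)|>u\big)\le e^{-L}\le\frac1{2n},\qquad \mathrm{KL}(P_g\,\|\,P_{\mu_m})=\frac{L\varsigma^2\|g-\mu_m\|_m^2}{u^2}. \tag{8}$$

Let $E_c=\{|G_c-f|>b+u\}$ and $F(c)=\frac q2\operatorname{vol}(E_c)-\#\{l:z_l\in E_c\}$. For fixed $c$, the expectation of $e^{F(c)}$ over the anchors is at most one, because $1-(1-e^{-1})p\le e^{-p/2}$ for $p\in[0,1]$. By Fubini's theorem and Markov's inequality, $\int e^F\,dP_{\mu_m}\le1/\alpha'$ with probability at least $1-\alpha'$.

On this event, the Donsker–Varadhan inequality gives, for all $g$ at once,

$$\int F\,dP_g\le\mathrm{KL}(P_g\,\|\,P_{\mu_m})+\ln(1/\alpha').$$

Suppose that $|g-f|\le b$ at every anchor. By (8), the expected number of anchors in $E_c$ under $P_g$ is at most $1/2$. Also, each point with $|g-f|>b+2u$ lies in $E_c$ with probability at least $1/2$. Hence

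$$\int F\,dP_g\ge\frac q4\operatorname{vol}\{|g-f|>b+2u\}-\frac12 .$$

Combining the last two displays with (8) proves the lemma. ∎

### Proof of Theorem 1

The anchor phase uses at most $M(2+\ln M)\le m$ queries. Since $m\ge4$ and $L\ge\ln(8m)\ge2+\ln m$, we have $M\ge1$ and $1/M\le2L/m$. Since $2\gamma/m\le1$, Lemma 1 gives

$$\bar\sigma_j\le\varsigma:=2s\sqrt{\gamma/m}\quad\text{for all }j\ge m. \tag{9}$$

Each inequality $|\bar y_l-f(z_l)|\le w_l$ fails with probability at most $e^{-L}$, so all of them hold with probability at least $1-\alpha$. We work on this event and on the event of Lemma 3.

**Part (a).** If query $j+1$ is a repair, then $|r_{j+1}|\ge D_j$. Also $1/a_{j+1}\le1+4\gamma/m$ by (9). Lemma 3(a) gives

$$\sum_{j:\ j+1\text{ is a repair}}D_j^2\le(1+4\gamma/m)\,n\mathcal E^2\le3n\mathcal E^2 .$$

Each term exceeds $\theta^2$, which bounds the number of repairs. If no $j$ has $D_j\le\theta$, the sum has at least $n-2m$ terms, and so $D_J\le\kappa\mathcal E$.

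**Part (b).** Put $R=4\mathcal E\sqrt{\gamma n/m}$. For $j\ge m$, Lemma 3(a) and (9) give

$$\varsigma\|\mu_j-\mu_m\|_m\le\varsigma\big(\|\mu_j-h^*\|_j+\|\mu_m-h^*\|_m\big)\le R,$$

$$\|\mu_j-f\|_\infty\le\varsigma\|\mu_j-h^*\|_j+\|h^*-f\|_\infty\le R/2+\mathcal E\le R .$$

In particular, $D_j\le R$. If $\omega>R$, the set in (2) is empty. So assume that $\omega\le R$.

Let $u=\omega/5$ and

$$q=\min\Big\{M,\Big\lfloor\frac{M\omega^2}{50Lv^2}\Big\rfloor\Big\},$$

so that $w_l\le u$ for $l\le q$. Put $H=200L^2(1+v^2/\omega^2)/m$. If $q=0$, then $H>1$ and the bound (10) below is trivial. Otherwise $1/q\le H$.

The anchors are independent of the exploration phase. We may therefore apply Lemma 4 to $z_1,\dots,z_q$, with $b=iu$ and $\alpha'=\alpha/i^2$, for every integer $i\ge2$. The total failure probability is at most $\alpha$.

Given $j$, take $i=\lceil D_j/u\rceil+2$. At the first $q$ anchors, $|\mu_j-f|\le D_j+2w_l\le iu$. Moreover, $(i+2)u<D_j+\omega$ and $i\le8R/\omega$. Using $L\ge3$ and $R/\omega\ge1$, we obtain

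$$\operatorname{vol}\{|\mu_j-f|\ge D_j+\omega\}\le4H\Big(\frac12+\frac{25LR^2}{\omega^2}+L+2\ln\frac{8R}\omega\Big)\le112\,HL\,\frac{R^2}{\omega^2}. \tag{10}$$

Substituting $H$ and $R$ gives (2). ∎

### Proof of Corollary 1

We have $\mathcal A\le\varepsilon+sB/\sqrt n$. For $C_\eta$ large enough, (3) implies the conditions on $m$ in Theorem 1, together with

$$\mathcal E\le(1+\eta/8)\varepsilon,\qquad\kappa\le1+\eta/8,\qquad\beta\varsigma\le\eta\varepsilon/6 .$$

By Theorem 1(a),

$$D_J+\beta\varsigma\le(1+\eta/2)\max\{\varepsilon,\theta\}\le(1-\eta/4)\Delta .$$

For any $t$, a point counted by $\operatorname{err}_\Delta(I_J)$ has $|\mu_J-f|\ge\Delta-\beta\varsigma\ge D_J+\eta\Delta/4$. Apply (2) with $\omega=\eta\Delta/4$. ∎

### Proof of Theorem 2

**A hard family.** Let $\Omega=\{1,\dots,N\}$, where $N\ge4d$ and $\Delta\le\varepsilon\sqrt d/(12\ln N)$. Define

$$u=\frac{\varepsilon}{2\Delta},\qquad K=\frac{du^2}{16\ln N},\qquad p=\frac K{2N}=\frac{d\varepsilon^2}{128\,\Delta^2N\ln N}.$$

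The assumptions give $d\ge144$, $du^2\ge36\ln^2N$, $K\ge2\ln N$ and $p\le1/4$.

Let $f(i)=2\Delta\zeta_i$, where the $\zeta_i$ are independent. Each equals $1$ with probability $p$, $-1$ with probability $p$, and $0$ otherwise. We claim that, for some kernel of rank at most $d$,

$$P(f\notin\mathcal F)\le3N^{-3}\le p/8 . \tag{11}$$

Draw $\varphi_1,\dots,\varphi_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set $k(i,j)=\langle\varphi_i,\varphi_j\rangle$ and $h=\sum_jf(j)k(j,\cdot)$. Then

$$h(i)-f(i)=2\Delta S_i,\qquad S_i=\sum_{j\ne i}\zeta_j\langle\varphi_i,\varphi_j\rangle .$$

Given $\varphi_i$, the terms of $S_i$ are independent. So, for $\lambda^2\le2d$,

$$\mathbb Ee^{\lambda S_i}\le\big(1+2p(e^{\lambda^2/(2d)}-1)\big)^N\le e^{K\lambda^2/d}.$$

The values $\lambda=\pm8\ln N/u$ are admissible, and they give $P(|S_i|>u)\le2N^{-4}$. By a Chernoff bound, more than $4K$ of the $\zeta_i$ are nonzero with probability at most $e^{(e-5)K}\le N^{-4}$.

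Outside these events, $\|h-f\|_\infty\le\varepsilon$ and

$$\|h\|^2=\sum_if(i)h(i)\le24K\Delta^2\le d\varepsilon^2 .$$

By Fubini's theorem, some fixed choice of the $\varphi_i$ satisfies (11). Since $\operatorname{err}_\Delta\le1$, the supremum of the risk over $\mathcal F$ is at least its average over $\zeta$, minus $p/8$.

**Part (a).** Take $N=\lceil16n/(1+v^2/\Delta^2)\rceil$. Then $16d\le N\le17n/(1+v^2/\Delta^2)$, so the construction applies.

Let $n_i$ be the expected number of queries at $i$ given $\zeta_i=0$. Since $P(\zeta_i=0)\ge1/2$, we have $\sum_in_i\le2n$. Let $V_i$ be the total variation distance between the laws of the whole run given $\zeta_i=0$ and given $\zeta_i=1$.

The two runs can be coupled until the first query at $i$, so $V_i^2\le V_i\le n_i$. By the chain rule and convexity, their relative entropy is at most $2n_i\Delta^2/v^2$. Pinsker's inequality then gives $V_i^2\le n_i\Delta^2/v^2$. Together,

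$$\frac1N\sum_iV_i^2\le\frac1N\sum_i\frac{2n_i}{1+v^2/\Delta^2}\le\frac14 .$$

We have $f(i)=t-\Delta$ when $\zeta_i=0$, and $f(i)=t+\Delta$ when $\zeta_i=1$. Both cases have probability at least $p$, so point $i$ is an error with probability at least $p(1-V_i)$. The average risk is therefore at least $p/2$, and the supremum is at least $3p/8$.

**Part (b).** Take $N=4d$ and condition on the locations, which are independent of $\zeta$ and of the noise. We have $\mu_n(i)=s^{-2}\sum_{l\le n}k_n(i,x_l)y_l$. If $i$ is queried $T_i$ times, the coefficient of $f(i)$ in $\mu_n(i)$ is $\ell_i=T_i\sigma_n^2(i)/s^2\ge0$.

Let $G$ be the Gram matrix of the queries. Then

$$\sum_i\ell_i=\operatorname{tr}\big(G(G+s^2\mathrm{Id})^{-1}\big)\le d,$$

so at least half of the points have $\ell_i\le1/2$.

For such a point, given $\zeta_i=1$, the value $\mu_n(i)$ is $2\Delta\ell_i\le t$ plus a symmetric random variable. Since $\beta\ge0$, the point lies outside $I_n$ with conditional probability at least $1/2$. The average risk is at least $p/4$, and the supremum is at least $p/8$. ∎

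### Proof of Theorem 3

Apply Lemma 3(a) for each $n\ge2$, with $\alpha=n^{-2}$. Universality gives $\mathcal A\to0$, and Lemma 1 gives $\mathcal S\to0$. Since $a_i\ge s^2/(1+s^2)$, the Borel–Cantelli lemma shows that almost surely

$$\sum_{i\le n}r_i^2=o(n). \tag{12}$$

**The anchors converge.** Suppose that there were finitely many regular steps. Then $\hat f_j$ would eventually be fixed, and $D_j>\theta_j\to\infty$. This would force $|r_j|\to\infty$, contradicting (12). So every anchor round is completed.

Anchor steps are chosen before their outcomes are seen, so their noise terms are independent $\mathcal N(0,v^2)$ variables. Some average in round $p$ is off by more than $p^{-1/2}$ with probability at most $|Z_p|\exp(-p|Z_p|/(2v^2))$, which is summable in $p$. By uniform continuity, $\|\hat f_j-f\|_\infty\to0$ almost surely.

**Parts (a) and (b).** Fix $\eta>0$. For large $j$, a repair made when $\theta_j\ge\eta$ has $|r_{j+1}|\ge\eta/2$. By (12), there are $o(n)$ such repairs among the first $n$ queries. A repair made at a time $j<n$ with $\theta_j<\eta$ has $c_j<\eta n$, so there are at most $\eta n+1$ of those.

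Hence $c_n=o(n)$. The reserved steps also number $o(n)$, which proves (a). It follows that $\theta_j\to0$, so $D_j\to0$ along the times followed by a regular step. Lemma 1 gives $\bar\sigma_j\to0$. This proves (b).

**Part (c).** By (a) and Lemma 1, $\bar\sigma_j^2=O(j^{\rho-1}\ln j)$. Almost surely, $\xi_j=O(\sqrt{\ln j})$. The update formula gives

$$\|\mu_j-\mu_{j-1}\|_\infty\le\bar\sigma_{j-1}^2\,|r_j+\xi_j|/s^2 .$$

So $D_j\to0$ also along the times just after a regular step. It remains to rule out growth during a run of repairs.

For $i>\tau$, put $g_i=(\mu_{i-1}-\mu_\tau)(x_i)$. For each fixed $\tau$, the process

$$\exp\Big(\frac1{2v^2}\sum_{\tau<i\le j}(2g_i\xi_i-g_i^2)\Big)$$

is a martingale in $j$. By Ville's inequality and the Borel–Cantelli lemma, almost surely, for all large $\tau$ and all $j>\tau$,

$$\sum_{\tau<i\le j}(2g_i\xi_i-g_i^2)\le4v^2\ln\tau . \tag{13}$$

Suppose that $D_j>3\eta$ for some $\eta>0$ and arbitrarily large $j$. Let $\tau<j$ be the last earlier time with $D_\tau\le2\eta$. Then $\tau\to\infty$ with $j$. For large $j$, the queries $\tau+1,\dots,j$ are all repairs, since the discrepancy is small after a regular step. Thus $\hat f$ is fixed during this period, and we may assume that $\|\hat f-f\|_\infty\le\eta$.

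Since $D_j-D_\tau>\eta$, there is a first time $j'\in(\tau,j]$ with $\|\mu_{j'}-\mu_\tau\|_\infty>\eta$. For $\tau<i\le j'$ we have $|g_i|\le\eta$ and $|r_i|\le4\eta$. We claim that

$$r_ig_i\le-g_i^2 .$$

This is trivial for $i=\tau+1$, where $g_i=0$. For larger $i$,

$$|(\mu_{i-1}-\hat f)(x_i)|=D_{i-1}>2\eta\ge|(\mu_\tau-\hat f)(x_i)| .$$

So $g_i$ has the sign of $(\mu_{i-1}-\hat f)(x_i)$. The residual $r_i$ has the opposite sign, and $|r_i|\ge\eta\ge|g_i|$. This proves the claim.

Now sum (5) over $\tau<i\le j'$ with $h=\mu_\tau$, using $y_i-\mu_\tau(x_i)=r_i+\xi_i+g_i$:

$$s^2\|\mu_{j'}-\mu_\tau\|_{j'}^2\le\sum_{\tau<i\le j'}(1-a_i)(r_i+\xi_i)^2+\sum_{\tau<i\le j'}(2g_i\xi_i-g_i^2).$$

We have $\sum_{i\le j'}(1-a_i)\le2\gamma_{j'}$. With (13), the right side is $O\big((j')^{\rho}\ln j'\big)$. Therefore

$$\eta^2<\|\mu_{j'}-\mu_\tau\|_\infty^2\le\bar\sigma_{j'}^2\,\|\mu_{j'}-\mu_\tau\|_{j'}^2=O\big((j')^{2\rho-1}\ln^2j'\big)\to0,$$

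a contradiction. Hence $D_j\to0$ along all times, which proves (c).

The inclusions for $I_j$ hold as soon as $\|\mu_j-f\|_\infty+\beta\bar\sigma_j<\Delta$. ∎
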